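\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\newcommand{\eps}{\varepsilon}
\newcommand{\route}{{\sc Route}}
\newcommand{\relay}{{\sc Relay}}
\newcommand{\pull}{{\sc Pull}}
\newcommand{\push}{{\sc Push}}
\newcommand{\rebal}{{\sc Rebalance}}

\begin{document}

\title{Tight bounds for balancing range-partitioned data\\ with two ranges per node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Range partitioning keeps consecutive keys together, so keys have to
  move if the loads are to stay even under insertions and deletions.
  Known algorithms keep the ratio of the maximum to the minimum load
  below a constant with constant amortized data movement.  We
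  determine the price of tighter balance, up to perfect balance, when
  a node may store two key ranges.  Consider $n$ fixed nodes and at
  most $m\ge 2n$ keys, and require the maximum load to be at most
  $1+\eps$ times the minimum load plus one, where $0\le\eps\le1$.  Let
  $\phi=\min\{1/\eps,m/n\}$.  We give a deterministic, centrally
  coordinated online algorithm that moves
  $O(1+\min\{\log n,\sqrt{\log\phi}\})$ keys per update, amortized.
  We prove that this is optimal for every fixed number $r\ge2$ of
  ranges per node, even offline and with insertions only.  With one
  range per node, the cost is $\Omega(\min\{n,\phi\})$.
\end{abstract}

\section{Introduction}

A Peer-to-Peer (P2P) system or a parallel database that answers range
queries cannot scatter its keys by hashing.  It stores consecutive
keys together, and it must move keys when the updates concentrate in
one part of the key space.  Two quantities describe how well it does
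so: the ratio of the maximum to the minimum load, called the imbalance
ratio, and the number of keys moved per update.

Ganesan, Bawa and Garcia-Molina~\cite{GBG} showed that both can be
constant.  Their algorithm has ratio 4.237 and constant amortized
cost.  Chawachat and Fakcharoenphol~\cite{CF} obtained ratio 7.464
with a simpler, non-recursive algorithm.  In both algorithms a node
stores one range, and one node may have several times the load of
another.

We ask what it costs to bring the ratio down to $1+\eps$, or to keep
all loads equal up to one key, which is the case $\eps=0$.  Let there
be $n$ nodes and at most $m\ge2n$ keys, and put
$\phi=\min\{1/\eps,m/n\}$.  With one range per node the amortized cost
is $\Omega(\min\{n,\phi\})$ (Theorem~\ref{thm:one}).  However, a
machine in a P2P system often acts as several virtual nodes.  Our main
result is that with two ranges per node, the optimal amortized data
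movement is
\[
\Theta\bigl(1+\min\{\log n,\sqrt{\log\phi}\}\bigr).
\]
The upper bound (Theorem~\ref{thm:upper}) is deterministic and online,
and it holds for arbitrary insertions and deletions.  The lower bound
(Theorem~\ref{thm:lower}) holds for any fixed number of ranges per
node, and even for an algorithm that knows that the keys will be
inserted in increasing order.  Thus the second range reduces the cost
more than exponentially in $\phi$, and any fixed number of further
ranges saves only a constant factor.  In particular, perfect balance
never costs more than $O(\log n)$ moves per update, and it costs
$\Theta(\sqrt{\log n})$ when $m/n$ is $n^{\Theta(1)}$.

These bounds count data movement only.  We assume a fixed set of
nodes, serial updates and a central coordinator, and our constants are
large.

The algorithm divides the nodes into groups and uses two operations.
\begin{enumerate}
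\item {\bf The {\route} operation} moves load inside a group, along a
  short path in an expander.  Its cost is logarithmic in the size of
  the group.
\item {\bf The {\relay} operation} moves load between any two groups,
  through chains of helpers whose own loads do not change.  Larger
  groups supply more helpers, which makes the chains shorter.
\end{enumerate}

\textbf{Overview of the techniques.}  A node with two ranges can take
a key at one of them and give up a key at the other.  A fixed network
of such nodes has bounded degree, so its paths have logarithmic
length.  To do better we keep changing the network.  Our helpers hold
ranges whose sizes grow by a factor $K$ from one level to the next,
and the state of a chain is the base-$K$ representation of a counter.
At a carry, the chain exchanges one of its helpers for another without
moving a key.  Chains then have about $\log\phi/\log K$ links, while
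routing in a group costs about $\log K$.  The two terms are equal when
$\log K=\sqrt{\log\phi}$.

The lower bound shows that this trade-off is unavoidable.  If load
travels along paths of length $C$, then on every time scale many keys
must go to a place that they will soon leave.  Time scales that differ
by a factor $2^{\Theta(C)}$ account for different moves, and there are
$\Theta(\log\phi/C)$ such scales.  Hence $C^2=\Omega(\log\phi)$.

\textbf{Organization.}  Section~\ref{sec:related} reviews related
work.  Section~\ref{sec:model} gives the model and two basic tools.
Section~\ref{sec:lower} proves the lower bounds, which use only
insertions.  Section~\ref{sec:upper} presents and analyzes the
algorithm for insertions and deletions.  Section~\ref{sec:real}
discusses the costs that the model leaves out.

\section{Related work}
\label{sec:related}

Besides~\cite{GBG,CF}, several papers prove guarantees for
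order-preserving load balancing.  Karger and Ruhl~\cite{KR} obtain a
constant imbalance ratio by letting nodes contact random partners.
P-Ring~\cite{PRing} uses helper peers to reach ratio $2+\eps$ at
constant amortized cost.  The D$^2$-tree~\cite{D2} balances loads
deterministically in a tree overlay.  To our knowledge, the cost of
ratio $1+\eps$ with a bounded number of ranges per node has not been
determined before.

Virtual nodes are a standard remedy for imbalance in distributed hash
tables such as Chord~\cite{Chord}.  The trade-off between balance and
data movement has been studied for consistent hashing with bounded
loads~\cite{MTZ,AKT}, where there is no key order to respect.

Related questions arise in fair division.  Yang~\cite{Yang} counts the
adjustments needed to keep a contiguous allocation fair while items
arrive on a line.  Advani {\em et al.}~\cite{Advani} maintain an exact
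splitting of a necklace under updates.  They bound the total number of
cuts and the running time, whereas we bound the number of ranges of
every node and the number of moved keys.

We borrow several ideas.  Short augmenting paths in an expander are
familiar from cuckoo hashing~\cite{FPSS}.  Our way of adding up the
costs of different time scales is the information-transfer counting of
P\u{a}tra\c{s}cu and Demaine~\cite{PD}.  Yi's lower bound for dynamic
indexing~\cite{Yi} also rests on the fact that a limited number of
containers forces items to be moved repeatedly.
Lemma~\ref{lem:blocks} combines B-tree-style local rebuilding with the
relocation of nodes used in~\cite{GBG,KR}.  The new ingredients are
the {\relay} operation and Lemma~\ref{lem:unsettled}.

\section{Problem setup, cost model and basic tools}
\label{sec:model}

\subsection{Problem setup}

There are $n$ nodes and a set of distinct keys from an ordered
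universe.  The set is initially empty, and each update inserts or
deletes one key.  Every key is stored at exactly one node, and the
{\em load} of a node is the number of keys that it stores.  An {\em
  interval} is a set of consecutive keys among those present.  A {\em
  range} is a maximal interval stored at one node.  We require that
after each update has been processed, every node has at most $r$
ranges and
\begin{equation}\label{eq:balance}
  \text{maximum load}\;\le\;(1+\eps)\cdot\text{minimum load}+1 .
\end{equation}
Here $0\le\eps\le1$.  The model of~\cite{GBG,CF} has $r=1$.

Throughout, $m\ge2n$ is an upper bound on the number of keys present
at any time, and $\phi=\min\{1/\eps,m/n\}$, with $1/0=\infty$.
Logarithms are binary unless a base is shown.

\subsection{The cost}

An update costs one unit, and so does every move of a key from one
node to another.  The {\em amortized cost} of a sequence of updates is
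its total cost divided by its length.  As in the basic model
of~\cite{GBG,CF}, updates are serial, and a coordinator that knows the
whole partition is available at no charge.

\subsection{Expanders and blocks}

We use the existence of bounded-degree expanders of every
size~\cite{HLW,Alon} in the following form, which is obtained by
taking parallel copies of the edges.  There is a constant $D$ such
that every finite vertex set carries a multigraph of maximum degree at
most $D$ in which $|\partial S|\ge|S|$ for each set $S$ of at most
half the vertices.  Here $\partial S$ is the set of edges leaving $S$.

The second tool keeps intervals of nearly equal size.  Its constants
depend on $\delta$, which will be fixed.

\begin{lemma}\label{lem:blocks}
  For every $0<\delta<1$ there is $0<\eta\le\delta$ with the following
  property.  Suppose that there are $m_0$ keys, $N\ge1/\eta$, and
  $b=m_0/N\ge8/\delta$.  During the next $\eta m_0$ updates we can
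  maintain, online, a partition into $N$ named intervals, called
  blocks, with sizes in $[(1-\delta)b,(1+\delta)b]$.  An update
  changes only the block in which it falls, except that $O(N)$ times
  in total a block is {\em refreshed}, i.e., replaced by another
  interval with the same name.  At most $\delta b$ updates fall in a
  block without a refresh.
\end{lemma}

\begin{proof}
  Let $Z=\lceil16/\delta\rceil$, $U=\lceil Zb\rceil$ and
  $\eta=1/(24Z)$.  We divide the keys into intervals called zones,
  each created with between $U$ and $2U$ keys.  When $\lceil\delta
  b/4\rceil$ updates have fallen in a zone, we unite it with a
  neighbor and cut the union into at most five new zones.  This
  happens $O(N)$ times.  There are always at least $m_0/(6U)\ge
  N/(12Z)\ge2$ zones.

  A zone with $y$ keys has some number $\nu$ of blocks, and its {\em
    surplus} is $y/b-\nu$.  A new zone gets the integer $\nu$ nearest
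  to $y/b$.  We then adjust the total number of blocks to $N$.  While
  it is too large, we take a block from a zone with surplus at most
  $1/2$.  While it is too small, we give a block to a zone with
  surplus at least $-1/2$.  Such zones exist.  Indeed, with $m'$ keys
  present the surpluses sum to $(m'-m_0)/b+N-\sum\nu$, and
  $|m'-m_0|/b\le\eta N$ is at most half the number of zones.

  By induction, a surplus has absolute value at most $3/2$ after a
  creation or an adjustment, and at most $2$ at all times.  So each
  re-cutting needs $O(1)$ adjustments.  We divide every created or
  adjusted zone evenly into its $\nu$ blocks, reusing the names, which
  takes $O(Z)$ refreshes.  Since $\nu\ge Z/2$, a refreshed block has
  size within $3b/Z+1\le5\delta b/16$ of $b$.  At most $\lceil\delta
  b/4\rceil\le3\delta b/8$ updates fall in it before its next refresh.
\end{proof}

\section{The lower bounds for the insert-only case}
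\label{sec:lower}

Let $L=\lfloor m/(2n)\rfloor$, and insert the keys $1,2,\dots,2nL$ in
this order.  We fix any schedule that serves this sequence.  The
bounds therefore apply to offline and randomized algorithms as well.

During the last $nL$ insertions the average load lies in $[L,2L]$.
By~(\ref{eq:balance}), every load is within $\Delta=\lfloor2\eps
L\rfloor+1$ of the average.  Note that $L/\Delta\ge\phi/12$.

A {\em window of scale $T$} consists of $nT$ consecutive insertions
among the last $nL$.  If $T\ge4\Delta$, the load of every node grows
by between $T/2$ and $2T$ in such a window.  A key is {\em
  transferred} in a window if it is inserted there, or if its nodes at
the start and at the end of the window differ.  The cost of a window
is at least the number of transferred keys.

\subsection{One range per node}

\begin{theorem}\label{thm:one}
  If $r=1$, the amortized cost of the sequence is
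  $\Omega(\min\{n,\phi\})$.
\end{theorem}

\begin{proof}
  Let $\ell=\lfloor\min\{n/2,L/(25\Delta)\}\rfloor$.  We may assume
  $\ell\ge8$.  Consider a window of scale $4\Delta$ that starts with
  average load $a$.  The old ranges, those at its start, have lengths
  in $[a-\Delta,a+\Delta]$.  The new ranges, those at its end, have
  lengths in $[a+3\Delta,a+5\Delta]$.  For $i\le n/2$, let $o_i$ be
  the position of the right end of the $i$-th new range minus that of
  the nearest old boundary.  Then $|o_i|\le(a+\Delta)/2$.

  This old boundary cuts the $i$-th or the $(i+1)$-th new range into
  two parts of at least $|o_i|$ keys each.  No node stored keys of
  both parts, so one part is transferred entirely.  Hence at least
  $\frac12\sum_i|o_i|$ keys are transferred.

  If $|o_i|\le a/4$, then $2\Delta\le o_{i+1}-o_i\le6\Delta$.  Take
  $\ell$ consecutive indices.  From the first one with
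  $|o_i|\le\ell\Delta/4$ onwards, the offsets stay below
  $25\ell\Delta/4\le a/4$ in absolute value, so they grow by at least
  $2\Delta$ per step.  Thus at most $\ell/4+1\le\ell/2$ of the $\ell$
  indices have $|o_i|\le\ell\Delta/4$.  It follows that the window
  costs $\Omega(n\ell\Delta)$.  There are $\lfloor L/(4\Delta)\rfloor$
  disjoint windows, so the total cost is $\Omega(nL\ell)$.
\end{proof}

\subsection{Several ranges per node}

Let $r\ge2$, and let $C$ be the least integer such that the total cost
is at most $CnL$.  The amortized cost is $\Theta(C)$.  Put
\[
R=4r,\qquad \ell=32C,\qquad q=R^{\ell+4}.
\]

\subsubsection{Overview of the analysis}

In a window, load flows from the new keys to all the nodes.  If the
window is cheap, the flow uses short paths, so it must branch widely
somewhere.  A node can pass keys to many others only by cutting an
interval into many ranges.  There are only $rn$ ranges at any time, so
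this cannot go on for $q$ windows unless many of those keys move
again.

\subsubsection{The analysis}

Consider $q$ consecutive windows of the same scale.  A key transferred
in one of them is {\em settled} there if it does not move in any later
one of these windows.  Otherwise it is {\em unsettled} there.

\begin{lemma}\label{lem:unsettled}
  Suppose $n\ge R^{\ell+3}$, and consider $q$ consecutive windows of
  scale $T\ge4\Delta$.  All but at most $q/4$ of them have the
  following property: if at most $8CnT$ keys are transferred in the
  window, then at least $nT/2$ keys are unsettled there.
\end{lemma}

\begin{proof}
  For each window form a directed multigraph on the nodes and a
  source.  Every transferred key gives an arc to its node at the end
  of the window.  The arc comes from its node at the start, or from
  the source if the key is new.  The keys on the arcs out of a node
  form the difference of two unions of at most $r$ intervals.  They
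  thus form at most $2r$ maximal intervals, which we call the {\em
    lost intervals} of the node.  The source has one lost interval.

  Call the ranges at the end of the last window {\em final}.  Let $x$
  be a settled key of some window, let $I$ be the lost interval that
  contains it, and let $F$ be the final range that contains it.  The
  arc of $x$ points to the node that stores $F$.  Call the arc {\em
    inner} if $F\subseteq I$.  If it is not inner, then $F$ contains
  an endpoint of $I$.  Hence the settled arcs that leave a given
  vertex and are not inner have at most $4r=R$ different heads.

  A final range $F$ has inner arcs in at most one window.  Indeed, an
  inner arc means that all keys of $F$ are transferred in that window,
  so none of them is settled in an earlier window.  There are at most
  $rn$ final ranges.  Therefore, in all but at most $q/4$ windows, the
  inner arcs have at most $4rn/q$ different heads.

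  Take such a window with at most $8CnT$ arcs.  The in-degree of a
  node minus its out-degree is the growth of its load, which lies in
  $[T/2,2T]$.  So there are $nT$ arc-disjoint paths from the source,
  of which at most $2T$ end at any one node.  At most $nT/4$ of these
  paths have more than $\ell$ arcs.

  Consider a path with at most $\ell$ arcs, all of them settled.  Its
  part after the last inner arc starts at the head of that arc, or at
  the source if there is none.  The number of nodes at which such a
  path can end is thus at most
  \[
  (1+4rn/q)\,R^{\ell+1}\le n/R^2+n/R^2\le n/8 .
  \]
  So there are at most $nT/4$ such paths.  Each of the remaining
  $nT/2$ or more paths contains the arc of an unsettled key.
\end{proof}

\begin{theorem}\label{thm:lower}
  For every $r\ge2$, the amortized cost of the sequence is
  $\Omega(1+\min\{\log_r n,\sqrt{\log_r\phi}\})$, where the hidden
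  constant is absolute.
\end{theorem}

\begin{proof}
  If $n<R^{\ell+3}$, then $C=\Omega(\log_r n)$.  Assume otherwise.
  Let $T_j=4\Delta q^j$, and let $H=\lfloor\log_q(L/T_0)\rfloor$.  For
  $0\le j\le H$, cut the last $nL$ insertions from the left into
  windows of scale $T_j$, discarding an incomplete last window.

  Fix $0\le j<H$.  The windows of scale $T_{j+1}$ cover at least
  $nL/2$ insertions, and each consists of $q$ windows of scale $T_j$.
  There are at least $L/(2T_j)$ of these smaller windows.  At most a
  quarter of them transfer more than $8CnT_j$ keys, since the total
  cost is at most $CnL$.  At most another quarter are exceptions in
  Lemma~\ref{lem:unsettled}.  So the smaller windows have at least
  $nL/8$ unsettled keys in total, a key being counted once for each
  window in which it is unsettled.

  Call the insertion and the moves of a key its {\em events}.  With a
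  key unsettled in a window, associate its last event in that window
  and its next event.  These two consecutive events lie in the same
  window of scale $T_{j+1}$ and in different windows of scale $T_j$.
  The pair therefore determines the key, the window and $j$.  There
  are at most $CnL$ pairs of consecutive events, so $H\le8C$.  Hence
  \[
  \log_R(\phi/48)\le\log_R(L/T_0)<(8C+1)(32C+4),
  \]
  and $C=\Omega(\sqrt{\log_r\phi})$.
\end{proof}

\section{The algorithm for the general case}
\label{sec:upper}

We first balance {\em clusters} of constantly many nodes, allowing
each cluster to hold one large interval and constantly many others.
Lemma~\ref{lem:nodes} then divides the keys of a cluster among its
nodes, with two ranges per node.

\subsection{Epochs, clusters and blocks}

When $m'$ keys are present, the {\em target} of node $i$ is $\lfloor
m'/n\rfloor+1$ if $i\le m'\bmod n$, and $\lfloor m'/n\rfloor$
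otherwise.  An update changes one target by one.

Fix $\delta=1/(12000D)$ and $c=10^5D$, and take $\eta$ from
Lemma~\ref{lem:blocks}.  If $n<c/\eta$, we store the keys in sorted
order according to the targets, at cost $O(n)=O(1)$ per update.  So
assume $n\ge c/\eta$.

The algorithm works in epochs and starts each epoch from scratch.  Let
$m_0$ be the number of keys at the start of an epoch.  If $m_0\le n$,
the epoch is {\em light} and lasts $n$ updates.  No target then
exceeds two, so any assignment that meets the targets is valid, and
one move per update maintains it.

Otherwise the epoch is {\em heavy} and lasts $\lfloor\eta m_0\rfloor$
updates.  We describe a heavy epoch from now on.  Put
\[
L_0=m_0/n,\qquad N=\lfloor n/c\rfloor,\qquad b=m_0/N\in[cL_0,2cL_0].
\]
Let $\sigma$ be the largest power of two not above $b/(20D)$.  Let
$u$, the unit in which we move load, be the largest power of two not
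above $\max\{1,\eps L_0/100\}$.  Then $\delta b\le\sigma/300$,
$u\le\sigma/100$ and $\sigma/u=O(\phi)$.

The nodes with the same index modulo $N$ form a cluster.  The target
$\tau_v$ of cluster $v$ is the sum of the targets of its nodes.  It
satisfies $|\tau_v-m'/N|\le m'/n+1\le3L_0\le\delta b$.  We maintain
one block for each cluster by Lemma~\ref{lem:blocks}.  As
$|m'/N-b|\le\delta b$, the size $B_v$ of the block of $v$ satisfies
\begin{equation}\label{eq:block}
  |B_v-\tau_v|\le3\delta b\le\sigma/100 .
\end{equation}

We call the positions in a block {\em cells}.  From left to right, the
block of $v$ consists of at most one {\em segment}, at most $D$ {\em
  arrays}, and the {\em bulk}.  We say that $v$ {\em hosts} this
segment and these arrays.  Segments and arrays are cut into {\em
  pieces}, and every piece has a length and a cluster that holds it.
The bulk consists of the remaining cells and is held by $v$.  The
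algorithm manipulates only lengths and holders, and these determine
which cluster holds each key.  A segment will have at most
$1.01\sigma$ cells and an array has $4\sigma$ cells, so the bulk
always has at least $b/2$ keys.

Finally, let
\[
\lambda=\log(\sigma/u),\qquad K=2^{\lceil\sqrt\lambda\rceil+7},\qquad
t=\lceil\lambda/\log K\rceil,\qquad G=4Kt .
\]
If $N\ge2G$, we divide the clusters into $P$ {\em groups}, each with
between $G$ and $2G$ clusters.  If $N<2G$, there is a single group,
and there are no segments and no {\relay} operations.

\subsection{The Route operation}

Put an expander on the clusters of each group, and let $w=4\sigma$.
For each edge $vv'$, each endpoint hosts an array of $w$ cells.  View
the two arrays as one row of $2w$ cells, of which $v$ holds a prefix
and $v'$ holds the rest.  Initially each holds the array that it
hosts.  The lengths will always be multiples of $u$.  Let $e_v$ be the
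number of array cells that $v$ holds minus the number that it hosts.

For clusters $v$ and $v'$ in one group, {\route}$(v,v')$ finds a
shortest path from $v$ to $v'$ on which every cluster holds some cells
of the edge to its successor.  Every cluster on the path hands $u$ of
these cells to its successor.  This lowers $e_v$ by $u$, raises
$e_{v'}$ by $u$, and changes no other load.

\begin{lemma}\label{lem:route}
  Suppose $|e_v|\le w/2$ for all clusters $v$ of a group $g$.  Then
  the path exists and has length $O(\log|g|)$.
\end{lemma}

\begin{proof}
  Let $S$ contain at most half the clusters of $g$.  On the edges of
  $\partial S$, the clusters of $S$ hold
  \[
  w|\partial S|+\sum_{v\in S}e_v\ge w|\partial S|/2
  \]
  cells.  An edge has $2w$ cells, so at least $|\partial S|/4\ge|S|/4$
  edges can be used to leave $S$.  By the symmetric calculation, as
  many can be used to enter $S$.  Thus the sets reachable forwards
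  from the start and backwards from the end grow by a factor
  $1+1/(4D)$ per step, until each has more than $|g|/2$ clusters.
  Then they meet.
\end{proof}

\subsection{The Relay operation}

Let $s_0=u$, and let $s_j=\sigma/K^{t-j}$ for $1\le j\le t$.  These
are increasing powers of two with $s_j/s_{j-1}\le K$, $s_t=\sigma$ and
$s_{t-1}\le\sigma/100$.

A segment of {\em level} $j$, where $1\le j\le t$, has $s_j$ cells and
is divided into {\em slots} of $s_{j-1}$ cells.  Its {\em owner} holds
its rightmost $f$ cells, and $f$ is its {\em fill}.  The segment is
{\em full} if $f=s_j$ and {\em empty} if $f=0$.  In each slot that the
owner does not hold entirely, the remaining cells are held by a {\em
  carrier} of level $j-1$, a different one for each slot.  The
carriers are distinct clusters, chosen at the start of the epoch.

Each group $g$ has a counter $d_g$, which is a multiple of $u$ with
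$0\le d_g<|g|\sigma$.  We maintain the following structure.
\begin{enumerate}
\item[(a)] Each of the first $\lfloor d_g/\sigma\rfloor$ clusters of
  $g$ owns a full segment of level $t$.
\item[(b)] For each level $j$, the group has an {\em active} segment
  $A_j$ with fill $d_g\bmod s_j$.  The rightmost slot of $A_j$ that
  has a carrier is its {\em current} slot.  The owner of $A_t$ is the
  next cluster of $g$.  For $j<t$, the owner of $A_j$ is the carrier
  of the current slot of $A_{j+1}$.
\item[(c)] Every other segment is a {\em spare}.  A spare is either
  empty and without an owner, or it has level $j<t$, is full, and is
  owned by a carrier of level $j$ that has no slot.
\end{enumerate}
The clusters of $g$ thus hold $d_g$ cells as owners of level $t$.  The
key property is that {\em a carrier of level $j$ holds exactly $s_j$
  cells}.  This is clear unless it owns an active segment $A_j$.  In
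that case it holds $d_g\bmod s_j$ cells of $A_j$ and $s_j-(d_g\bmod
s_j)$ cells of $A_{j+1}$.

A slot that has a carrier and is not current is {\em asleep}.  Updates
will be allowed to change the length of a sleeping slot.  We call the
deviation from its nominal length its {\em error}.  The sizes stated
above are nominal, i.e., they ignore errors.

Initially $d_g=\lfloor|g|/2\rfloor\sigma$, so all active segments are
empty.  There are $P$ full spares at each level $j<t$ and no other
spares.  Group $g$ hosts $\lfloor|g|/2\rfloor+1$ segments of level $t$
and two of each lower level, in distinct blocks.  We need at most
$PKt+Pt\le N$ carriers.

The operation {\relay}$(g,g')$ moves $u$ units of load from $g$ to
$g'$.  It calls {\pull}$(g')$ and then {\push}$(g)$.

\begin{algorithm}[h] {\bf Procedure} {\pull} $(g)$
  \begin{algorithmic}[1]
    \STATE In each $A_j$, hand $u$ cells from the current slot to the
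    owner.  The carrier of the current slot of $A_1$ becomes idle.
    \STATE Increase $d_g$ by $u$.
    \STATE For each $j\ge1$ such that $s_j$ divides $d_g$, leave the
    full segment $A_j$ with its owner, and take an empty spare as the
    new $A_j$.
    \STATE For each $j\ge1$ such that $s_{j-1}$ divides $d_g$, {\em
      wake} the rightmost sleeping slot of $A_j$: restore its nominal
    length at the expense of the bulk of its block, and make it
    current.
    \STATE Give the new active segments their owners according to (b).
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[h] {\bf Procedure} {\push} $(g)$
  \begin{algorithmic}[1]
    \STATE For each $j\ge1$ such that $s_{j-1}$ divides $d_g$, put the
    current slot of $A_j$ to sleep.
    \STATE For each $j\ge1$ such that $s_j$ divides $d_g$, make the
    empty segment $A_j$ a spare.  Take a full segment, with its owner,
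    as the new $A_j$: a spare if $j<t$, and the last one in (a) if
    $j=t$.
    \STATE For each $j\ge1$ such that $s_{j-1}$ divides $d_g$, open a
    current slot of length zero just left of the owner's part of
    $A_j$.  Its carrier is the owner of $A_{j-1}$, or the idle carrier
    if $j=1$.
    \STATE In each $A_j$, hand $u$ cells from the owner to the current
    slot.
    \STATE Decrease $d_g$ by $u$.
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relay}
  Suppose $d_g\ge u$ and $d_{g'}+u<|g'|\sigma$.  Then
  {\relay}$(g,g')$ can be carried out, and it preserves (a)--(c).
  Apart from the removal of errors, it hands over $2tu$ cells, lowers
  the load of one cluster of $g$ by $u$, raises the load of one
  cluster of $g'$ by $u$, and changes no other load.
\end{lemma}

\begin{proof}
  Cells are handed over only in line 1 of {\pull} and line 4 of
  {\push}.  In each of these lines, a carrier that owns an active
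  segment gains $u$ cells in one segment and loses $u$ cells in
  another.  The carrier that becomes idle in {\pull} gets $u$ cells
  back in {\push}.  Only the owners of level $t$ have a net change.

  After line 2 of {\pull}, the current slot of $A_j$ is used up
  exactly when $s_{j-1}$ divides the counter, and $A_j$ is full
  exactly when $s_j$ divides it.  So the owner of a segment that
  becomes a full spare has just used up its slot, as (c) requires, and
  lines 3--5 restore (a) and (b).

  At the start of {\push}, the current slot of $A_j$ is whole exactly
  when $s_{j-1}$ divides the counter, and $A_j$ is empty exactly when
  $s_j$ divides it.  So a carrier that goes to sleep holds a whole
  slot and no cells as an owner of a lower segment, and the carrier of
  a newly opened slot had no slot before.  Lines 4 and 5 then restore
  (a) and (b).

  It remains to find the spares.  Let $M$ be the initial sum of the
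  counters, which is a multiple of $\sigma$.  By the rules above, the
  number of empty spares of level $j$ after each procedure is
  \[
  E_j=M/s_j-\sum_h\lfloor d_h/s_j\rfloor ,
  \]
  where $h$ runs over the groups.  The counters sum to $M$ or $M+u$,
  and $u<s_j$, so $0\le E_j<P$.  For $j<t$ there are $P$ spares, of
  which $P-E_j$ are full.  Neither count can become negative, so every
  requested spare exists.
\end{proof}

\subsection{Processing an update}

A deleted key that lies in a sleeping slot shortens that slot.  An
inserted key whose successor in its block lies in a sleeping slot
lengthens that slot.  In both cases no other key changes its piece.

Any other update changes only the length of the bulk.  It falls to the
right of all sleeping slots, where a block has only $O(D)$ pieces, so
$O(1)$ keys change their piece.  For the same reason, waking a slot
with error $y$ makes $O(|y|)$ keys change their piece.

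When a block is refreshed, we remove its errors and lay out the same
pieces on its new keys.  By Lemma~\ref{lem:blocks}, the absolute
errors in a segment always sum to at most $\delta b\le\sigma/100$.

The {\em discrepancy} $x_v$ of cluster $v$ is its load minus $\tau_v$.
The discrepancy of a group is $X_g=\sum_{v\in g}x_v$.  We call the
following procedure at the start of the epoch and after every update.

\begin{algorithm}[h] {\bf Procedure} {\rebal}
  \begin{algorithmic}[1]
    \WHILE{some group $g$ has $|X_g|\ge2u-1$}
    \STATE Choose a group whose discrepancy has the opposite sign, and
    call {\relay} from the positive one of the two to the negative
    one.
    \ENDWHILE
    \WHILE{some cluster $v$ has $|x_v|\ge2u-1$}
    \STATE Choose a cluster of the same group whose discrepancy has
    the opposite sign, and call {\route} from the positive one of the
    two to the negative one.
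    \ENDWHILE
  \end{algorithmic}
\end{algorithm}

The partner in line 2 exists because $\sum_gX_g=0$.  The partner in
line 5 exists because $|X_g|<|x_v|$ for the group $g$ of $v$; note
that {\route} does not change $X_g$.  Termination follows from
Lemma~\ref{lem:calls} below.

\subsection{Analysis of the imbalance ratio}

We first check that the operations never run out of room.

\begin{lemma}\label{lem:room}
  The assumptions of Lemmas~\ref{lem:route} and~\ref{lem:relay} hold
  at every call.
\end{lemma}

\begin{proof}
  Let cluster $v$ hold $\alpha_v$ cells as an owner of level $t$ and
  $\beta_v$ cells as a carrier.  Let $\gamma_v$ be the length of the
  segment that it hosts, or zero if there is none.  Then
  \begin{equation}\label{eq:disc}
    x_v=(B_v-\tau_v)+\alpha_v+\beta_v-\gamma_v+e_v .
  \end{equation}
  We have $\alpha_v\le\sigma$ and, including errors,
  $\beta_v\le\sigma/50$.  If $v$ hosts a segment of level $t$, then
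  $|\gamma_v-\sigma|\le\sigma/100$.  Otherwise $\gamma_v\le\sigma/50$.

  With~(\ref{eq:block}), this gives $|x_v-e_v|\le1.1\sigma$.  The
  value $e_v$ starts at zero, is lowered only when $x_v>0$, and is
  raised only when $x_v<0$.  Hence $|e_v|\le1.1\sigma+u\le w/2$ at all
  times.

  Now suppose that there are several groups, and sum~(\ref{eq:disc})
  over a group $g$.  The $e_v$ sum to zero and the $\alpha_v$ sum to
  $d_g$.  The group hosts $\lfloor|g|/2\rfloor+1$ segments of level
  $t$, and $|g|\ge100$.  Therefore
  \[
  \bigl|X_g-d_g+|g|\sigma/2\bigr|\le|g|\sigma/10 .
  \]
  The counter is lowered only when $X_g>0$, and then
  $d_g>0.4|g|\sigma$.  It is raised only when $X_g<0$, and then
  $d_g<0.6|g|\sigma$.
\end{proof}

The steps so far are bookkeeping by the coordinator.  Keys are
assigned to nodes only when {\rebal} has finished, and at that time
$|x_v|\le2u-2$ for all $v$.

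Besides its bulk, a cluster holds at most $k=2D+3$ pieces.  It has two
for each incident edge, one as an owner of level $t$, one as an owner
of a lower level, and one in a slot.  We call these $k$ roles its {\em
  channels}.  Each channel contains an interval, possibly empty.  A
{\em shift} is the entry of a key into a bulk or a channel, or its
exit from one.

\begin{lemma}\label{lem:nodes}
  The keys of the clusters can be assigned to their nodes so that
  every node has at most two ranges and~(\ref{eq:balance}) holds.  An
  update that causes $J$ shifts costs $O(J+1)$.
\end{lemma}

\begin{proof}
  Give every node its target load, and add $x_v$ to the load of the
  first node of cluster $v$.  If $u=1$, then $x_v=0$ and the loads
  differ by at most one.  If $u>1$, then $u\le\eps L_0/100$.  All
  loads are then at least $L_0/2$, and they differ by at most
  $1+4u\le1+\eps L_0/25$.  So~(\ref{eq:balance}) holds in both cases.
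  Also, no load exceeds $\Lambda=\lceil3L_0\rceil$.

  List the keys of the bulk of $v$ in increasing order.  For
  $i=1,\dots,k$, insert the keys of channel $i$, in increasing order,
  after the $(i\Lambda)$-th key of the bulk.  This is possible because
  $k\Lambda\le b/2$.  Cut the list into consecutive parts of the
  prescribed loads, one for each node of $v$.  Two channels are
  separated by at least $\Lambda$ keys, so a part meets at most one
  channel, and it meets it in an interval.  The bulk keys of a part
  also form an interval, even if they lie on both sides of a channel
  in the list.  Thus every node has at most two ranges.

  Suppose that an update causes $J_v$ shifts at cluster $v$ and
  changes $\tau_v$ by $\pm\theta_v$, where $\theta_v\in\{0,1\}$.  The
  rank of a remaining bulk key within the bulk changes by at most
  $J_v$, so $O(kJ_v)$ such keys pass one of the insertion points.
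  Every other key that is not shifted changes its position in the list
  by at most $J_v$.  There are $O(c)$ cutting points, and each moves
  by $O(J_v+\theta_v)$.  So $O(J_v+\theta_v)$ keys of $v$ change their
  node.  Summing over $v$ proves the bound.
\end{proof}

\subsection{Cost of the algorithm}

\begin{lemma}\label{lem:calls}
  A heavy epoch makes $O(m_0/u)$ calls of {\relay} and {\route}.
\end{lemma}

\begin{proof}
  Call a change of some $x_v$ {\em external} unless it is one of the
  two intended changes by $\pm u$ of a {\relay} or a {\route}.  The
  initial discrepancies have total absolute value
  $O(N\sigma)=O(m_0)$.  An update changes one load and one target by
  one.  Each of the $O(N)$ refreshes causes external changes of total
  size $O(b)$.  Waking a slot changes two loads by its error, and the
  absolute errors removed in the epoch sum to at most the number of
  updates.  So all external changes have total size $O(m_0)$.

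  Let $\psi(y)=\max\{0,|y|-(u-1)\}$, and consider the potentials
  \[
  \Phi_1=\sum_g\psi(X_g),\qquad \Phi_2=\sum_v\psi(x_v).
  \]
  An external change raises each of them by at most its size.  The
  group or cluster that triggers a call has absolute discrepancy at
  least $2u-1$, so the intended change lowers its term by $u$.  The
  discrepancy of its partner either comes closer to zero or ends with
  absolute value at most $u-1$, so the partner's term does not grow.

  Thus, apart from external changes, a {\relay} lowers $\Phi_1$ by at
  least $u$ and raises $\Phi_2$ by at most $2u$.  A {\route} leaves
  $\Phi_1$ unchanged and lowers $\Phi_2$ by at least $u$.  Both
  potentials are nonnegative, and the bound follows.
\end{proof}

\begin{theorem}\label{thm:upper}
  For every $n$ and $0\le\eps\le1$, there is a deterministic online
  algorithm that stores at most two ranges at every node and
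  maintains~(\ref{eq:balance}) under insertions and deletions.  If at
  most $m\ge2n$ keys are present at any time, its amortized cost is
  $O(1+\min\{\log n,\sqrt{\log\phi}\})$.  It does not need to know
  $m$.
\end{theorem}

\begin{proof}
  Validity follows from Lemmas~\ref{lem:room} and~\ref{lem:nodes}.
  Let $\Gamma=1+\min\{\log n,\sqrt{\log\phi}\}$.  In a heavy epoch,
  $t$ and $\log G$ are $O(\sqrt\lambda)=O(1+\sqrt{\log\phi})$.  Every
  group has at most $\min\{n,2G\}$ clusters.  If {\relay} is used at
  all, then $t\le\log G\le\log n$.  By Lemmas~\ref{lem:route}
  and~\ref{lem:relay}, each call therefore hands over $O(u\Gamma)$
  cells.

  By Lemma~\ref{lem:calls}, these handovers cause $O(m_0\Gamma)$
  shifts in the epoch.  Updates, refreshes and the waking of slots
  cause $O(m_0)$ further shifts.  The other steps of {\pull} and
  {\push} leave every key in its channel.  The initial assignment
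  moves at most $m_0$ keys.  By Lemma~\ref{lem:nodes}, a heavy epoch
  costs $O(m_0\Gamma)$.

  A light epoch costs at most $m_0$ at its start and $O(1)$ per
  update.  The first epoch has $m_0=0$, and every other epoch follows
  a complete epoch of $\Omega(m_0)$ updates.  We charge the terms
  proportional to $m_0$ to those updates.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the main
result.

\begin{corollary}
  For every fixed $r\ge2$, all $0\le\eps\le1$ and all $m\ge2n$, the
  optimal amortized cost of maintaining~(\ref{eq:balance}) with $r$
  ranges per node is $\Theta(1+\min\{\log n,\sqrt{\log\phi}\})$.  For
  loads that differ by at most one, it is $\Theta(1+\min\{\log
  n,\sqrt{\log(m/n)}\})$.
\end{corollary}

\section{The cost in real networks}
\label{sec:real}

A node with two ranges can take two positions in an ordered overlay
such as a skip graph~\cite{AS}, so the overlay at most doubles in
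size.  The cost of a range query also depends on how the ranges are
spread.  A block has $O(K)$ pieces, and each piece is stored on $O(1)$
nodes.  Hence the $y$ keys returned by a query, out of $m'$ present,
lie on $O(K(1+yn/m'))$ nodes, where $K=2^{O(1+\sqrt{\log\phi})}$.

The factor $K$ comes only from the segments.  If all clusters are put
in one group, whatever their number, there are no segments and the
proofs above still apply.  This variant keeps the loads within one of
each other at amortized cost $O(1+\log n)$, and the answer to a query
lies on $O(1+yn/m')$ nodes.

We have not bounded the messages needed to replace the coordinator or
to announce new boundaries.  Our upper bound is amortized, and a
single update may move many keys.  The lower bounds are unaffected by
these issues, since they hold for every schedule.  It remains open
whether the same data movement can be achieved in the worst case for
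each update, and whether Theorem~\ref{thm:lower} is tight when $r$
grows.

\begin{thebibliography}{99}

\bibitem{AKT} A.~Aamand, J.~B.~T. Knudsen, and M.~Thorup.  Load
  balancing with dynamic set of balls and bins.  In {\em STOC}, 2021.

\bibitem{Advani} R.~Advani, A.~Asudeh, M.~Dehghankar, and S.~Sintos.
  Dynamic necklace splitting.  arXiv:2510.00162, 2025.

\bibitem{Alon} N.~Alon.  Explicit expanders of every degree and size.
  {\em Combinatorica}, 41, 2021.

\bibitem{AS} J.~Aspnes and G.~Shah.  Skip graphs.  In {\em SODA},
  2003.

\bibitem{D2} G.~S. Brodal, S.~Sioutas, K.~Tsichlas, and C.~Zaroliagis.
  D$^2$-tree: A new overlay with deterministic bounds.
  arXiv:1009.3134, 2010.

\bibitem{CF} J.~Chawachat and J.~Fakcharoenphol.  A simpler
  load-balancing algorithm for range-partitioned data in peer-to-peer
  systems.  arXiv:1210.7954, 2012.

\bibitem{PRing} A.~Crainiceanu, P.~Linga, A.~Machanavajjhala,
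  J.~Gehrke, and J.~Shanmugasundaram.  P-Ring: An efficient and robust
  P2P range index structure.  In {\em SIGMOD}, 2007.

\bibitem{FPSS} D.~Fotakis, R.~Pagh, P.~Sanders, and P.~Spirakis.
  Space efficient hash tables with worst case constant access time.
  {\em Theory of Computing Systems}, 38, 2005.

\bibitem{GBG} P.~Ganesan, M.~Bawa, and H.~Garcia-Molina.  Online
  balancing of range-partitioned data with applications to
  peer-to-peer systems.  In {\em VLDB}, pages 444--455, 2004.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson.  Expander graphs
  and their applications.  {\em Bulletin of the AMS}, 43, 2006.

\bibitem{KR} D.~R. Karger and M.~Ruhl.  Simple efficient
  load-balancing algorithms for peer-to-peer systems.  {\em Theory of
    Computing Systems}, 39, 2006.

\bibitem{MTZ} V.~Mirrokni, M.~Thorup, and M.~Zadimoghaddam.
  Consistent hashing with bounded loads.  In {\em SODA}, 2018.

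\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine.  Logarithmic lower
  bounds in the cell-probe model.  {\em SIAM Journal on Computing},
  35, 2006.

\bibitem{Chord} I.~Stoica, R.~Morris, D.~Karger, M.~F. Kaashoek, and
  H.~Balakrishnan.  Chord: A scalable peer-to-peer lookup service for
  Internet applications.  In {\em SIGCOMM}, 2001.

\bibitem{Yang} M.~Yang.  Fairly allocating (contiguous) dynamic
  indivisible items with few adjustments.  arXiv:2209.03286, 2022.

\bibitem{Yi} K.~Yi.  Dynamic indexability: The query-update tradeoff
  for one-dimensional range queries.  arXiv:0811.4346, 2008.

\end{thebibliography}

\end{document}
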